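\documentclass[aps,pra,reprint,amsmath,amssymb,nofootinbib]{revtex4-1}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\begin{document}

\title{The total variation bound for entropy production from a single identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $P$ be a probability function on a countable set, $P'$ its image under an involution, and $w$ their total variation distance. Salazar proved that the Kullback-Leibler divergence of $P$ and $P'$ is at least $2w\tanh^{-1}w$, and that this bound is tight. We give a short proof whose only analytic input is $\ln t\leq t-1$. For $w<1$, we normalize the pointwise maximum and minimum of $P$ and $P'$. The bound comes out of the two normalization constants, and what remains is a weighted mean of two divergences. Tightness and the cases of equality are read from the same identity.
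\end{abstract}
\maketitle

{\bf \emph{Introduction -}}
The second law fixes the sign of the average entropy production, but not its size. In stochastic thermodynamics, the size is found by comparing each event $s$ with its time reversal $m(s)$. In many models, the average entropy production, or its rate per jump, is the Kullback-Leibler (KL) divergence \cite{Schnakenberg,Seifert}
\begin{equation}
D(P|P')=\sum_s P(s)\ln\frac{P(s)}{P'(s)}\geq 0,
\end{equation}
where $P'(s):=P(m(s))$ and $m(m(s))=s$. Irreversibility can also be measured by the total variation (TV),
\begin{equation}
\label{weight}
w:=\frac12\sum_s|P(s)-P'(s)|.
\end{equation}
Salazar \cite{Salazar} related the two by the tight inequality
\begin{equation}
\label{bound}
D(P|P')\geq B(w):=2w\tanh^{-1}w.
\end{equation}

Several routes lead to (\ref{bound}). Ref.~\cite{Salazar} builds a distribution on the pairs $\{s,m(s)\}$, parametrizes each pair as a two-level system, and uses the convexity of $B$ in Jensen's inequality. A later derivation passes through a thermodynamic uncertainty relation \cite{SalazarTUR}. The version for master equations appears in \cite{Dechant,Vo}. Since $D(P|P')=D(P'|P)$, the bound is also a case of Gilardoni's earlier theorem on symmetric $f$-divergences \cite{Gilardoni,GSS,Sason}, which rests on a reduction to two-point distributions followed by a minimization. The shortest route we know uses textbook tools: guess the direction of time by maximum likelihood, toss a fair coin at ties, and invoke the data processing inequality for this randomized test.

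In this letter, we obtain (\ref{bound}) from the nonnegativity of KL alone, by writing $D(P|P')-B(w)$ as a weighted mean of two divergences when $w<1$. The devices involved are classical. The masses $1\pm w$ of the maximum and minimum of two densities are used in the standard proofs of the Le Cam and Bretagnolle-Huber inequalities \cite{Tsybakov}. Normalizing two sequences and discarding their divergence is a familiar way to prove the log-sum inequality \cite{Cover}. The closest published argument we know is due to Guntuboyina \cite{Guntuboyina}, who separates the largest density from the others and then applies Jensen's inequality, in order to bound a sum of divergences from a common reference measure. Our contribution is the use of these devices to prove (\ref{bound}) with an exact remainder.

We first fix the notation, then state and prove the theorem. After some remarks, we write the identity for master equations and for driven processes. The Appendix treats general state spaces.

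{\bf \emph{Formalism -}}
For nonnegative summable functions $f,g$ on a countable set, let $D(f|g):=\sum_s f(s)\ln[f(s)/g(s)]$, with $0\ln(0/y)=0$ for $y\geq0$ and $x\ln(x/0)=+\infty$ for $x>0$. From $\ln t\leq t-1$ and these conventions,
\begin{equation}
\label{log}
x\ln(x/y)\geq x-y\qquad(x,y\geq0),
\end{equation}
with equality only for $x=y$. The negative terms of $D(f|g)$ are therefore summable. Thus these series have values in $(-\infty,+\infty]$ and can be reordered and added term by term. For probability functions $U,V$, summing (\ref{log}) gives $D(U|V)\geq0$, with equality exactly when $U=V$. We set $B(1):=+\infty$.

{\bf \emph{Theorem -}}
\emph{Let $P$ be a probability function on a nonempty countable set $S$, let $m$ be an involution of $S$, and let $w$ be the total variation (\ref{weight}) of $P$ and $P'=P\circ m$. Then
\begin{equation}
\label{theorem}
D(P|P')\geq 2w\tanh^{-1}w.
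\end{equation}
The bound is tight: if $m$ is not the identity, every $w\in[0,1]$ is attained by some $P$ with equality. If $m$ is the identity, both sides vanish.}

\emph{Proof -}
Let $a:=\max(P,P')$ and $b:=\min(P,P')$ pointwise. Since $a+b=P+P'$ and $a-b=|P-P'|$, we have $\sum_s a(s)=1+w$ and $\sum_s b(s)=1-w$. If $w=1$, then $b=0$, so $P$ and $P'$ have disjoint supports and both sides of (\ref{theorem}) are infinite. Otherwise,
\begin{equation}
\label{UV}
U:=\frac{a}{1+w},\qquad V:=\frac{b}{1-w}
\end{equation}
are probability functions. With $L:=\ln\frac{1+w}{1-w}=2\tanh^{-1}w$,
\begin{align}
2D(P|P')&=D(P|P')+D(P'|P)\label{reverse}\\
&=D(a|b)+D(b|a)\label{sort}\\
&=(1+w)\,[D(U|V)+L]\nonumber\\
&\quad+(1-w)\,[D(V|U)-L].\label{normalize}
\end{align}
Line (\ref{reverse}) is the substitution $s\to m(s)$. Line (\ref{sort}) holds term by term, because $a(s),b(s)$ are the numbers $P(s),P'(s)$ in some order. Line (\ref{normalize}) inserts (\ref{UV}). Both divergences in (\ref{normalize}) are nonnegative, so $2D(P|P')\geq 2wL$, which is (\ref{theorem}).

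For tightness, choose $s\neq m(s)$ and give these two points probabilities $(1+w)/2$ and $(1-w)/2$. The total variation is $w$. If $w<1$, then $U$ and $V$ are both uniform on the two points, so equality holds. The case $w=1$ was covered above. Finally, if $m$ is the identity, then $P=P'$. \hfill$\square$

{\bf \emph{Remarks -}}
For $w<1$, the proof establishes the identity
\begin{equation}
\label{identity}
\begin{split}
D(P|P')=B(w)&+\frac{1+w}{2}D(U|V)\\
&+\frac{1-w}{2}D(V|U),
\end{split}
\end{equation}
where both sides may be infinite. Fixed points of $m$, ties $P(s)=P'(s)$ and vanishing probabilities need no separate treatment.

The identity also gives all cases of equality for $w<1$. The remainder vanishes exactly when $U=V$, that is, when $a$ is a constant multiple of $b$. Since $a$ and $b$ are invariant under $m$, this says that $|\ln[P(s)/P'(s)]|$ takes a single finite value on the support of $P$. That value is then $L$.

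The involution enters the computation only in (\ref{reverse}). For any probability functions $P,Q$ at total variation distance $w<1$, lines (\ref{sort}) and (\ref{normalize}) show that $[D(P|Q)+D(Q|P)]/2$ equals the right side of (\ref{identity}), with $U,V$ built from $P,Q$. This recovers the bound on the symmetrized KL divergence in \cite{Gilardoni,Sason}.

{\bf \emph{Application I: master equation -}}
Consider a jump process on finitely many states, with occupation probabilities $p_j$ and rates $W_{ij}$ from $j$ to $i$. At a fixed time, define the activity and the total absolute current,
\begin{equation}
z:=\sum_{i\neq j}W_{ij}p_j,\qquad J:=\sum_{i<j}|W_{ij}p_j-W_{ji}p_i|,
\end{equation}
and assume $J<z$. As in \cite{Salazar}, take $P(i,j)=W_{ij}p_j/z$ for $i\neq j$ and $m(i,j)=(j,i)$. Then $w=J/z$, and Schnakenberg's entropy production rate is $\overline{\pi}=zD(P|P')$. Identity (\ref{identity}) becomes
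\begin{equation}
\begin{split}
\overline{\pi}=2J\tanh^{-1}\frac{J}{z}&+\frac{z+J}{2}D(U|V)\\
&+\frac{z-J}{2}D(V|U).
\end{split}
\end{equation}
Here $U$ describes how the jumps along the net currents are spread over the edges, and $V$ does the same for the jumps against them (a balanced edge contributes equally to $a$ and $b$). The dissipation in excess of the bound is the mismatch between these two profiles. It vanishes exactly when the force $\ln(W_{ij}p_j/W_{ji}p_i)$ has the same magnitude on every edge that carries jumps. A uniform ring with positive clockwise and counterclockwise rates, in its steady state, is an example.

{\bf \emph{Application II: stochastic thermodynamics -}}
Let $P_F$ and $P_B$ be the distributions generated by a protocol and by its reverse, on a countable set of trajectories closed under the reversal $\Gamma\to\Gamma^\dagger$. Put $P(\Gamma)=P_F(\Gamma)$ and $Q(\Gamma)=P_B(\Gamma^\dagger)$. The average entropy productions are $\langle\Sigma\rangle_F=D(P|Q)$ and $\langle\Sigma\rangle_B=D(Q|P)$. If the total variation $w$ of $P$ and $Q$ is less than one, the last remark gives
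\begin{equation}
\begin{split}
\langle\Sigma\rangle_F+\langle\Sigma\rangle_B=2B(w)&+(1+w)D(U|V)\\
&+(1-w)D(V|U).
\end{split}
\end{equation}
Dropping the last two terms yields the bound for driven processes of \cite{Salazar}, with no need to enlarge the sample space by a label for the protocol.

{\bf \emph{Discussion and Conclusions -}}
The tight bound between KL and TV under an involution follows from three equalities: reverse, sort and normalize. The function $B$ need not be guessed, differentiated or shown to be convex, because it is produced by the masses $1\pm w$. The proof uses no distribution on pairs and no optimization. Compared with the data processing route, it dispenses with both the randomized test and the theorem that KL contracts under it. The only estimate is (\ref{log}), which is already needed to prove the second law in the form $D\geq0$. In this sense, the sharpened second law (\ref{bound}) is the ordinary one applied to $U$ and $V$.

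{\bf \emph{Appendix -}}
Let $P$ be a probability measure on any measurable space, $m$ a measurable involution, and $P'$ the image of $P$ under $m$. This includes the case $S=\mathbb{R}$ of \cite{Salazar}, without assuming that $m$ is differentiable. The measure $\mu=P+P'$ is invariant under $m$. Hence, if $p=dP/d\mu$, then $p'=p\circ m$ is a density of $P'$, and
\begin{equation}
D(P|P')=\int p\ln\frac{p}{p'}\,d\mu,\quad w=\frac12\int|p-p'|\,d\mu.
\end{equation}
The invariance of $\mu$ gives (\ref{reverse}). The remaining steps are pointwise and can be integrated against $\mu$, since (\ref{log}) makes all negative parts integrable. So (\ref{theorem}) holds, and so does (\ref{identity}) when $w<1$.

For tightness, suppose there is a probability measure $\nu$ that is singular to its image $\nu'$, such as a point mass at $s\neq m(s)$ in $\mathbb{R}^n$. Then $P=\frac{1+w}{2}\nu+\frac{1-w}{2}\nu'$ is at total variation distance $w$ from $P'$. For $w<1$, both $U$ and $V$ are the density of $(\nu+\nu')/2$, so equality holds. For $w=1$, both sides are infinite.

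\end{document}
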